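\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{TT}{Theorem}
\newtheorem{CC}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{\Large\bf Understanding Interleavers: Fast Transforms Imitate a Haar Matrix for Lipschitz Decoders with a Fixed Number of Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Analyses of iterative decoding over the complex field often assume that a fast invertible map decorrelates the decoded noise at every iteration, although the same map is used each time. The ideal decorrelator is a Haar distributed $n\times n$ unitary matrix. We prove that a cascade of three fast Fourier transforms, two random interleavers and four random scramblers is asymptotically as good. Consider any decoder that makes a fixed number of adaptive multiplications by the decorrelator and its inverse, and whose steps have bounded Lipschitz constants and bounded power. As $n\to\infty$, the joint law of its messages approaches the law under the Haar matrix, in a normalized Wasserstein distance and uniformly in the decoder. No entrywise or local structure is required. For decoders whose messages under the Haar matrix are uniformly square integrable, a single unitary transform $U$ between two scrambled interleavers suffices if and only if $\sum_{i,j}|U_{ij}|^4=o(n)$. The main tool is a replacement principle: two Lipschitz systems that look alike to entrywise decoders also look alike to all such decoders, once they are placed behind random interleavers. As an application, we obtain the decoded noise mean power of complex field turbo codes with extrinsic Lipschitz decoding.
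\end{abstract}

\section{Introduction}

A turbo decoder [1] passes estimates back and forth through an interleaver. The usual explanation of its success is that each component decoder leaves patterned errors, and the interleaver makes them look like fresh noise to the other decoder. Xia [2] studied this explanation for codes over the complex field. He derived a recursion for the decoded noise mean power under the assumption that the noise is decorrelated after every step. He also remarked that any invertible decorrelator could replace the interleaver, if its complexity is acceptable. This raises the question of whether a fast decorrelator really has the assumed effect, whatever the component decoders are.

The difficulty is that the decorrelator is drawn only once. From the second step on, its input depends on the decorrelator itself, through decoders that may mix all coordinates. This dependence matters. We will see in Section 5 that the limiting noise power found in [2] cannot be attained.

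Rigorous answers are known when either the decoder or the decorrelator is special. For decoders with a finite window and a random interleaver, one has density evolution [3]. For a Haar distributed matrix, the noise of extrinsic decoders is asymptotically white and Gaussian [4-6], also when the decoders are general Lipschitz maps [7]. Such a matrix costs $n^2$ operations per use. Randomly signed and permuted Hadamard matrices are known to imitate it in spectral statistics [8], and for algorithms whose nonlinear steps act \emph{entrywise} [9-11]; see also [12]. The closest of these results is [11, Proposition 2.7 and Theorem 2.8], where the transform has entries below $n^{-1/2+\epsilon}$. Algorithms that are not entrywise were treated in [13], for matrices with independent entries and under a tensor approximation condition on the algorithm. Fast substitutes for a Haar matrix built from many plane rotations have been studied for dimension reduction [14]. None of these results covers a fast transform together with a general decoder.

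Our goal is to cover this case. Let $H$ be the unitary discrete Fourier transform (DFT). Let $P_1,P_2$ be uniformly random interleavers, and let $S_1,\dots,S_4$ be random scramblers, i.e., diagonal matrices with i.i.d.\ entries uniform on $\{\pm1,\pm\sqrt{-1}\}$. All six are independent. We show that
\begin{equation}\label{1.1}
V=S_4H\,(P_2^{-1}S_3HS_2P_1)\,HS_1
\end{equation}
is asymptotically equivalent to a Haar matrix for every decoder with a fixed number of iterations, bounded power and bounded Lipschitz constants (Theorem 4). It costs $O(n\log n)$ operations per use. If the messages are uniformly square integrable, the factor in parentheses is enough, and we determine exactly which transforms may replace $H$ in it (Theorem 3). The interleavers are essential, since no bounded cascade of scramblers and fixed transforms has these properties. Everything below also holds over the real field, with orthogonal matrices and $\pm1$ scramblers, by the same proofs.

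In Section 2, we show that random interleavers reduce general decoders to entrywise ones. The method is to condition the interleaver on all past messages. It is modeled on the conditioning of a Gaussian matrix in [15], and message histories were used in a related way for sparse random graphs in [16]. In Section 3, we recall the Haar case. In Section 4, we study fast decorrelators. In Section 5, we return to turbo codes.

\section{Iterative Decoders with Random Interleavers}

For $x,y\in\C^n$, let $\langle x,y\rangle=x^\dagger y/n$, so that $\|x\|^2=\langle x,x\rangle$ is the mean power of $x$. The same normalization is used for arrays with $n$ rows. For two random lists of vectors, let
\[
d\big((w^k)_k,(\tilde w^k)_k\big)=\inf\ \E\sum_k\|w^k-\tilde w^k\|,
\]
where the infimum is over all couplings. The quadratic Wasserstein distance between laws on a space of fixed dimension is denoted by $W_2$. All objects are sequences indexed by $n$, and limits of random quantities are in probability.

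Fix $L$ and $T$, independent of $n$. A \emph{decoder} $D$ consists of deterministic maps $f_t:(\C^n)^{t-1}\to\C^n$, $1\le t\le T$, such that
\begin{equation}\label{2.1}
\|f_t(0)\|\le L,\qquad \|f_t(y)-f_t(\tilde y)\|\le L\sum_s\|y^s-\tilde y^s\|.
\end{equation}
Data and channel noise are regarded as parts of the maps $f_t$. A \emph{partner} $M$ consists of maps $M_t:(\C^n)^t\to\C^n$ with the same bounds, which may be random.

The two parties are joined by two \emph{lines}, each with $n$ \emph{ports} at either end. Line $c$ contains a uniformly random interleaver $P_c$, and $P_1,P_2,M$ are independent. In round $t$, a query travels on a prescribed line $a(t)$ and an answer on a prescribed line $b(t)$:
\begin{equation}\label{2.2}
x^t=f_t(y^1,\dots,y^{t-1}),\qquad
y^t=P_{b(t)}^{-1}M_t(P_{a(1)}x^1,\dots,P_{a(t)}x^t).
\end{equation}
The classical turbo decoder has $a(t)=b(t)=1$. The \emph{transcript} is $\cT(D,M)=(x^1,y^1,\dots,x^T,y^T)$. The norms of its messages are bounded in terms of $L$ and $T$.

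Let $\tau_R(w)$ be the distance in $\|\cdot\|$ from $w$ to the set of vectors whose entries have real and imaginary parts in $[-R,R]$. A transcript is \emph{uniformly square integrable} if each of its messages $w$ satisfies
\begin{equation}\label{2.3}
\lim_{R\to\infty}\limsup_{n\to\infty}\E\,\tau_R(w)=0 .
\end{equation}
A bound on $\E\,n^{-1}\sum_i|w_i|^4$ is sufficient for this.

An \emph{entrywise decoder} attaches to port $i$ of line $c$ an independent standard real Gaussian vector $\xi_{c,i}$ of fixed dimension. Its queries are
\begin{equation}\label{2.4}
x^t_i=\phi_t\big(\xi_{a(t),i},\ (y^s_i)_{s<t,\ b(s)=a(t)}\big),
\end{equation}
where $\phi_t$ is bounded, Lipschitz and independent of $n$. It is connected to the partner directly, without interleavers. Two partners $M,M'$ are \emph{entrywise equivalent} if the following holds for every entrywise decoder and every line $c$: the empirical law of the rows $(\xi_{c,i},(y^s_i)_{b(s)=c})$ converges in $W_2$ to the same nonrandom limit under $M$ and under $M'$.

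In the rest of this section, $M$ and $M'$ are entrywise equivalent and $\cT(D,M')$ is uniformly square integrable. We show in five steps that $\cT(D,M)$ is close to $\cT(D,M')$.

\medskip\noindent
{\bf Step 1: Quantization.}
Fix a positive integer $R$. Let $q$ round real and imaginary parts to the nearest point of $R^{-1}\mathbb{Z}\cap[-R,R]$. The values of $q$ are called \emph{letters}. Number the messages by $k=1,\dots,2T$. In the \emph{quantized system}, the sender computes its message $u^k$ from what it has received, and transmits
\[
\hat u^k=q(u^k+\zeta^k/R).
\]
The dither $\zeta^k$ is fresh, and its entries have independent $N(0,1)$ real and imaginary parts. Let $w^k$ be the message that the same sender computes in (\ref{2.2}). Then
\[
\|\hat u^k-w^k\|\le\|u^k-w^k\|+\tau_R(u^k)+\frac{1+\|\zeta^k\|}{R},
\qquad
\|u^k-w^k\|\le L\sum_{j<k}\|\hat u^j-w^j\|.
\]
Also $|\tau_R(u^k)-\tau_R(w^k)|\le\|u^k-w^k\|$. By induction on $k$,
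\begin{equation}\label{2.5}
\sum_k\E\big(\|\hat u^k-w^k\|+\|u^k-w^k\|\big)
\le \frac{C_0}{R}+C_0\min\Big\{\sum_k\E\tau_R(u^k),\ \sum_k\E\tau_R(w^k)\Big\},
\end{equation}
where $C_0$ depends only on $L$ and $T$. In Steps 2-4, $R$ is fixed.

\medskip\noindent
{\bf Step 2: The interleaver given the past.}
The \emph{history} of a port is the list of letters that have passed through it. Fix the partner and the dithers. A given assignment of histories to the ports of both parties occurs if and only if two conditions hold. First, the outgoing letters of each party are those it would compute from its incoming letters. Second, each $P_c$ joins only ports with equal histories. The first condition does not involve the interleavers. Given the histories, the interleavers are therefore uniform among those that satisfy the second condition.

This determines the transition law of the quantized system. \emph{For each history $h$, the new letters that the sender puts on its ports with history $h$ arrive in uniformly random order at the receiver's ports with history $h$, independently for different $h$.}

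\medskip\noindent
{\bf Step 3: Isolated runs.}
Let $Q_k(\cdot|h)$ be laws on the letters, independent of $n$. In an \emph{isolated run} of one party, its outgoing messages are computed, dithered and quantized as before. An incoming message $k$ is replaced by independent letters, with law $Q_k(\cdot|h)$ at a port with history $h$. Each such letter is generated by thresholding a fresh $N(0,1)$ variable $\theta^k_i$. A run may be stopped after any message.

On a given line, let $v$ be the real array formed by $u^j+\zeta^j/R$ for outgoing messages $j$ and by $\theta^j$ for incoming messages $j$. The letter of message $k$ at port $i$ is $\Phi_k(v_i)$. Here $\Phi_k$ is bounded, uses only columns belonging to messages $j\le k$, and is constant on the cells cut out by finitely many coordinate hyperplanes. Each coordinate of $v_i$ contains a fresh Gaussian term. Hence $v_i$ is within distance $r$ of these hyperplanes with probability at most $Cr$, where $C$ denotes constants depending only on $R$ and $T$.

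Let $\Phi_k^\rho$ be the average of $\Phi_k$ over a cube of half-side $\rho$, and let $\Phi_k^0=\Phi_k$. Let $\tilde v$ be any array on the same probability space. We have $\Phi_k^\rho(\tilde v_i)=\Phi_k(v_i)$ unless $|\tilde v_i-v_i|>r$ or $v_i$ is within $r+\rho$ of a hyperplane. Thus, for all $r>0$,
\begin{equation}\label{2.6}
\E\|\Phi_k^\rho(\tilde v)-\Phi_k(v)\|^2\le C\big(r+\rho+r^{-1}\E\|\tilde v-v\|\big),
\end{equation}
where only the columns used by $\Phi_k$ are counted.

For $\rho>0$, replace each $\Phi_k$ by the Lipschitz function $\Phi_k^\rho$, and keep the same Gaussian variables. Applying (\ref{2.1}) and (\ref{2.6}) alternately, we see that the expected distance between this smoothed run and the isolated run tends to $0$ as $\rho\to0$, uniformly in $n$. This has two consequences.

\begin{itemize}
\item[(a)] In the isolated runs of $M$ and $M'$, the joint empirical law on each line of the letters and the unquantized outgoing messages converges in $W_2$ to the same nonrandom limit.

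Indeed, a smoothed run is a run against an entrywise decoder with $\xi=(\zeta,\theta)$. So it has a common limit $\mu^\rho$ for $M$ and $M'$. By the uniform approximation, $\mu^\rho$ is Cauchy in $W_2$ as $\rho\to0$, and its limit is the limit for the isolated runs.

\item[(b)] In the isolated run of $D$, the variance of the empirical frequency of each history tends to $0$.

Indeed, the indicator of a history extends to a Lipschitz function. In the smoothed run, its average over the ports is an $O_\rho(n^{-1/2})$-Lipschitz function of the Gaussian variables in the ordinary Euclidean norm. Apply the Gaussian Poincar\'e inequality, and then let $\rho\to0$.
\end{itemize}

\noindent
{\bf Step 4: Coupling.}
Start from any subsequence of $n$. Along a further subsequence, we choose $Q_1,\dots,Q_{2T}$ and couple the quantized system $(D,M)$ with isolated runs of $D$ and $M$. In this coupling, each party has the same histories as in its isolated run at all but $o(n)$ ports. The same $Q_k$ will also serve for $(D,M')$.

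Suppose this has been done for the messages before $k$. Let the sender of message $k$ use the same fresh dither in the quantized system and in its isolated run. By (\ref{2.1}), the two unquantized messages differ by $o(1)$. By (\ref{2.6}) with $\rho=0$, the new letters agree at all but $o(n)$ ports.

By (a), or by (b) after passing to a subsequence, the empirical law of the pairs (history, new letter) at the sender has a nonrandom limit. Let $Q_k(\cdot|h)$ be the conditional law of the new letter under this limit, chosen arbitrarily when $h$ has mass zero. The limit is the same for $M$ and $M'$. If the sender is the partner, this is (a). If the sender is $D$, its isolated run involves only the earlier $Q_j$.

Now draw a fresh $\theta^k$, which gives the incoming letters of the isolated receiver. Let $\ell$ be the letters obtained from the same $\theta^k$ and the histories of the receiver in the quantized system. The two agree at all but $o(n)$ ports. On the ports with history $h$, the entries of $\ell$ are i.i.d.\ with law $Q_k(\cdot|h)$. By the law of large numbers, their letter counts differ by $o(n)$ from the sender's counts for that history.

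For each $h$, consider the arrangements that have exactly the sender's counts and, subject to this, are closest to $\ell$ in Hamming distance. Choose one uniformly and deliver it. This changes $o(n)$ letters. The construction is invariant under permutations of ports with equal history. So, given the past, the delivered arrangements are uniform and independent for different $h$. This is the transition law of Step 2, and the induction is complete.

\medskip\noindent
{\bf Step 5: Removing the quantization.}
At $D$, both quantized systems are within $o(1)$ of isolated runs with the same law. Hence the distance $d$ between the two quantized transcripts tends to $0$. The two values of $\E\tau_R(u^k)$ also differ by $o(1)$. For queries this follows from the coupling, and for answers from the coupling and (a). Since the initial subsequence was arbitrary, both facts hold along the whole sequence.

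For $M'$, (\ref{2.3}) and (\ref{2.5}) show that the quantization error and $\sum_k\E\tau_R(u^k)$ vanish when $n\to\infty$ and then $R\to\infty$. So $\sum_k\E\tau_R(u^k)$ vanishes in the same limit for $M$. By (\ref{2.5}), so does the quantization error for $M$. The triangle inequality gives the following replacement principle.

\begin{TT}
Let $L$ and $T$ be fixed, and let $M$ and $M'$ be entrywise equivalent partners. For every sequence of decoders $D$ satisfying (\ref{2.1}) for which $\cT(D,M')$ is uniformly square integrable,
\[
d\big(\cT(D,M),\cT(D,M')\big)\to0 .
\]
\end{TT}

Step 4 shows what the interleaver does. It makes the other party look like a channel that acts independently on different ports. That channel still remembers what was sent earlier through the same port.

\section{Iterative Decoders with a Haar Decorrelator}

For a random unitary matrix $V$, let $\cT(D,V)$ be the transcript of
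\begin{equation}\label{3.1}
x^t=f_t(y^1,\dots,y^{t-1}),\qquad y^t=V_tx^t,
\end{equation}
where $V_t=V$ for odd $t$ and $V_t=V^\dagger$ for even $t$. Odd queries and even answers lie on line 1, and the other messages lie on line 2. We write $V_\ast$ for a Haar matrix and $Z$ for a standard circular Gaussian vector. The results of this section are essentially those of [5-7]. We derive them in the form needed later.

Suppose that queries $e^t$ are chosen from the past answers and from independent randomness, and that $V_\ast$ gives the answers $g^t$. We use the following fact.

\begin{itemize}
\item[(H)] If $e^t$ and the earlier vectors on its line are asymptotically orthonormal, then $\|g^t-z^t\|\to0$ for a standard Gaussian vector $z^t$ independent of the past.
\end{itemize}

To see this, note that, given the past, $V_\ast$ is uniform among the unitary matrices consistent with the answers. Let $e_\perp$ be the part of $e^t$ orthogonal to the earlier vectors on its line. Then $\|e^t-e_\perp\|\to0$ and $\|e_\perp\|\to1$. The image of $e_\perp$ is uniform on a sphere in the orthogonal complement of the earlier vectors on the other line. It can thus be written as $\|e_\perp\|\Pi z^t/\|\Pi z^t\|$, where the projection $\Pi$ has corank less than $t$. This proves (H). The vector $z^t$ is built from the answer and independent randomness, so it may be added to the past.

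Now let $x^t=f_t(y^{t-1})$ for $t\ge2$, and define
\begin{equation}\label{3.2}
\sigma_1=\|x^1\|,\qquad \sigma_t^2=\E\|f_t(\sigma_{t-1}Z)\|^2 .
\end{equation}
We call the decoder \emph{extrinsic} if it has the orthogonality property of [4]:
\begin{equation}\label{3.3}
\E\langle\sigma_{t-1}Z,f_t(\sigma_{t-1}Z)\rangle\to0,\qquad t\ge2 .
\end{equation}
By passing to subsequences, we may assume that the finitely many bounded expectations below converge. We construct auxiliary queries $e^k$, which are Lipschitz functions of Gaussian vectors and satisfy the hypothesis of (H), and constants $a_{tk}$ such that
\begin{equation}\label{3.4}
x^t=\sum_k a_{tk}e^k+o(1),\qquad y^t=\sum_k a_{tk}z^k+o(1),\qquad \sum_k|a_{tk}|^2=\lim\sigma_t^2 .
\end{equation}
The sums run over $k\le t$ with the parity of $t$.

Assume (\ref{3.4}) for earlier rounds. Then $x^t=\bar x+o(1)$, where $\bar x=f_t(\bar z)$ and $\bar z=\sum_k a_{t-1,k}z^k$; for $t=1$ take $\bar x=x^1$. All inner products involved concentrate, by the Gaussian Poincar\'e inequality. Each earlier $z^k$ on the line of $x^t$ is a multiple of $\bar z$ plus a centered vector independent of $\bar z$. So $\langle z^k,\bar x\rangle\to0$ by (\ref{3.3}).

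For earlier $e^k$ on this line put $a_{tk}=\lim\E\langle e^k,\bar x\rangle$. Let $a_{tt}$ be the limiting norm of $\bar x-\sum_{k<t}a_{tk}e^k$. If $a_{tt}>0$, let $e^t$ be this remainder divided by $a_{tt}$. Otherwise, let $e^t$ be a fresh Gaussian vector. Then (H) applies, and (\ref{3.4}) follows because $V_\ast$ is unitary. We record the outcome.

\begin{TT}
Let a decoder of the form $x^t=f_t(y^{t-1})$ satisfy (\ref{2.1}) and (\ref{3.3}), with $L,T$ fixed, and let $V=V_\ast$. Then $d(y^t,\sigma_tZ)\to0$ for $t\le T$, where $\sigma_t$ is given by (\ref{3.2}).
\end{TT}

\section{Fast Decorrelators Over the Complex Field}

Let $U$ be a deterministic unitary matrix, let $S,S'$ be independent scramblers, and put
\[
W=S'US,\qquad \delta(U)=\frac1n\sum_{i,j}|U_{ij}|^4\le1 .
\]
We first show that $W$ and $V_\ast$ are entrywise equivalent partners when $\delta(U)\to0$. As in [11], we expand polynomial iterations into trees and then approximate. The next estimate is what allows the weak hypothesis on $U$.

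\medskip\noindent
{\bf Sums over graphs.}
Let $\Gamma$ be a connected multigraph whose vertices are assigned to lines 1 and 2, and whose edges join different lines. Give each vertex a label in $\{1,\dots,n\}$. An edge with label $i$ on line 2 and label $j$ on line 1 carries $U_{ij}$ or $\overline{U_{ij}}$, according to its type. Let $\val(\Gamma)$ be the sum, over all labelings, of the product over the edges.

The \emph{charge} of a vertex is the number of its edges of type $U$ minus the number of type $\overline U$. Assume that all charges are divisible by $4$ (by $2$ over the real field). Then all degrees are even. We claim that
\begin{equation}\label{4.1}
\val(\Gamma)=n\qquad\mbox{or}\qquad|\val(\Gamma)|\le n\,\delta(U)^{1/4},
\end{equation}
where the alternative can be chosen to depend only on $\Gamma$.

A vertex of degree 2 has one edge of each type (over the real field the types coincide). By unitarity, summing over its label deletes it and identifies its neighbors. This preserves the value and all assumptions. Repeat as long as possible. If a single vertex remains, the value is $n$. Otherwise all degrees are at least 4.

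A connected graph with even degrees has no bridge. A connected graph has no bridge if and only if it can be built, from any one of its vertices, by adding ears, i.e., paths or cycles with old endpoints and new inner vertices. Since no vertex has degree 2, the last ear is a single edge $e$. Hence $\Gamma-e$ is connected and has no bridge. Let $r$ be the endpoint of $e$ on line 2, and fix its label $i$. The edge $e$ then becomes a weight on its other endpoint, of modulus at most $\max_j|U_{ij}|$.

We bound the remaining sum by the method of Mingo and Speicher [17]. Split $r$ into a source and a sink, joined by an edge carrying the identity matrix. Add the ears of $\Gamma-e$, starting from $r$, and maintain an acyclic orientation as follows. An ear with distinct endpoints is oriented along a topological order. A closed ear at $r$ runs from the source to the sink. For any other closed ear, split its endpoint into an incoming half and an outgoing half joined by an identity edge, and run the ear from the first half to the second.

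Every vertex other than the source and the sink now has $\alpha\ge1$ incoming and $\beta\ge1$ outgoing edges. Let $\epsilon_j$ be the standard basis vectors. A vertex with weights $\omega_j$ acts as the operator $\sum_j\omega_j\epsilon_j^{\otimes\beta}(\epsilon_j^{\otimes\alpha})^T$, whose norm is $\max_j|\omega_j|$. Every edge acts as a unitary matrix. The sum is a matrix element, between tensor powers of $\epsilon_i$, of the composition of these operators in topological order. Its modulus is therefore at most $\max_j|U_{ij}|$. By H\"older's inequality, $\sum_i\max_j|U_{ij}|\le n\delta(U)^{1/4}$. This proves (\ref{4.1}).

\medskip\noindent
{\bf Entrywise iterations.}
Assume $\delta(U)\to0$. Consider iterations
\begin{equation}\label{4.2}
g^t=W_t\,e_t(\xi,g),
\end{equation}
where $W_t$ is $W$ or $W^\dagger$ as in (\ref{3.1}). The fixed function $e_t$ is applied entrywise to the variables $\xi$ and the earlier answers on the line of query $t$. Call (\ref{4.2}) \emph{orthonormal} if, on each line, the functions $e_t$ and the coordinate functions $g_s$ are orthonormal in $L^2$ when $(\xi,g)$ is standard Gaussian. We show that the empirical law of $(\xi,g)$ on each line then converges in $W_2$ to that Gaussian law, both for $W$ and for $V_\ast$, in the following two cases.

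\medskip\noindent
{\bf Case I:} The $e_t$ are polynomials in $\xi,g,\bar g$.

By repeated substitution of (\ref{4.2}), an empirical moment of $(\xi,g)$ is a fixed linear combination of terms
\[
\frac1n\sum_{\rm labelings}\ \prod_{\rm edges}(U_{ij}\mbox{ or }\overline{U_{ij}})\ \prod_v\omega_v
\]
indexed by trees. The weight $\omega_v$ depends only on the port given by the line and the label of $v$. It is a monomial in $\xi$ times the scrambler entry raised to the charge of $v$.

Expand $\E\prod_v\omega_v$ in joint cumulants, indexed by the partitions of the vertices. By independence, the cumulant of a block vanishes unless all its vertices have the same line and label, and then it does not depend on the label. By the symmetry of the scrambler, it also vanishes unless the total charge of the block is divisible by $4$ (by $2$ over the real field). So the expected moment is a fixed linear combination of terms $\val(\Gamma)/n$, where $\Gamma$ is a tree with its blocks merged. By (\ref{4.1}), it equals $\mu+O(\delta(U)^{1/4})$, where $\mu$ depends neither on $n$ nor on $U$.

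For the variance, apply the same expansion to two trees. Only the partitions that join them contribute, and each contributes $O(n)/n^2$ by (\ref{4.1}). Hence the empirical moment converges to $\mu$. The same holds for $V_\ast$, since $V_\ast$ has the law of $S'V_\ast S$ and $\E\delta(V_\ast)\le3/n$.

It remains to identify $\mu$, and we use $V_\ast$ for this. Suppose $\|g^s-z^s\|\to0$ for $s<t$, with $z^s$ as in (H). All empirical moments are bounded in probability. By H\"older's inequality, the empirical moments of $(\xi,g)$ before round $t$ then have the same limits as those of $(\xi,z)$. Orthonormality gives the hypothesis of (H) in round $t$. By induction, every $\mu$ is the Gaussian moment. The Gaussian law is determined by its moments, so the empirical average of every continuous function of polynomial growth converges to its Gaussian mean.

\medskip\noindent
{\bf Case II:} The $e_t$ are Lipschitz.

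Polynomials are dense in Gaussian $L^2$. After a Gram--Schmidt correction in the order of time, we obtain an orthonormal polynomial iteration with each $\tilde e_t$ within $\varepsilon$ of $e_t$ in $L^2$. Run both iterations with the same matrix and the same $\xi$. Then
\[
\|g^t-\tilde g^t\|\le{\rm Lip}(e_t)\sum_{s<t}\|g^s-\tilde g^s\|+\|(e_t-\tilde e_t)(\xi,\tilde g)\| .
\]
By Case I, the last term has a limit of at most $\varepsilon$. The claim follows by letting $\varepsilon\to0$.

\medskip
Now take any entrywise decoder (\ref{2.4}). We build an orthonormal Lipschitz iteration such that, for every unitary matrix, each message is a fixed linear combination of the vectors $e_s(\xi,g)$ and $g^s$ on its line.

If this holds before round $t$, then $x^t$ is a Lipschitz function of $(\xi,g)$, applied entrywise. Subtract its $L^2$ projection on the earlier functions $e_s$ and $g_s$ of that line, and normalize the remainder to obtain $e_t$. If the remainder is zero in $L^2$, it vanishes identically by continuity. In that case, append a new Gaussian coordinate to $\xi$ and take it as $e_t$. On this line, $W_t$ maps each $e_s(\xi,g)$ to $g^s$ and each $g^s$ to $e_s(\xi,g)$. So $y^t$ has the required form too.

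The rows $(\xi,y)$ are therefore a fixed Lipschitz image of the rows $(\xi,g)$. By Case II, $W$ and $V_\ast$ are entrywise equivalent. Since $P_2^{-1}V_\ast P_1$ is again a Haar matrix, Theorem 1 compares $P_2^{-1}WP_1$ with $V_\ast$.

For the converse, let $U$ be arbitrary and use the single query $x^1=(1,\dots,1)^T$. Its Haar transcript is uniformly square integrable. The answer of $P_2^{-1}WP_1$ satisfies
\[
\E\,\frac1n\sum_i|y^1_i|^4=2-\delta(U)\qquad(3-2\delta(U)\mbox{ over the real field}).
\]
For $V_\ast$ this quantity tends to $2$ (respectively $3$). The eighth moments of both answers are bounded, the first by Khintchine's inequality. Closeness in $d$ thus forces $\delta(U)\to0$. We have arrived at the following criterion.

\begin{TT}
Let $U$ be a sequence of deterministic unitary matrices, and let $V=P_2^{-1}S'USP_1$ with independent random interleavers and scramblers. The following are equivalent.
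\begin{itemize}
\item[(a)] $\sum_{i,j}|U_{ij}|^4=o(n)$.
\item[(b)] For all fixed $L,T$ and every sequence of decoders satisfying (\ref{2.1}) for which $\cT(D,V_\ast)$ is uniformly square integrable, $d(\cT(D,V),\cT(D,V_\ast))\to0$.
\end{itemize}
\end{TT}

The integrability condition cannot simply be dropped. If $U$ is the DFT, the query $(\sqrt n,0,\dots,0)^T$ is answered by a vector whose entries all have modulus one. We remove this obstruction by spreading each message with a scrambler and a transform, a device due to Ailon and Chazelle [18].

Let $H$ be unitary with $|H_{ij}|\le h/\sqrt n$, so that $\delta(H)\le h^2/n$. Write (\ref{1.1}) as $V=S_4HV_0HS_1$, and take any sequence of decoders $D$. Absorbing the outer factors into $D$ gives a decoder $\tilde D$ for $V_0$. It depends on $(S_1,S_4)$ and has the same $L$ and $T$.

If $V_0$ is replaced by a Haar matrix, then $V$ is a Haar matrix \emph{independent} of $(S_1,S_4)$. So the messages $w$ of $D$ are independent of $(S_1,S_4)$. The messages of $\tilde D$ are $HS_1w$ on line 1 and $H^\dagger S_4^\dagger w$ on line 2. Given $w$, each of their entries has fourth moment at most $3h^4\|w\|^4$. Let $m(S_1,S_4)$ be the conditional expectation of the sum of the empirical fourth moments of these messages. Then $\E m\le C_1$, where $C_1$ depends only on $L,T,h$.

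Fix $\kappa>C_1$. Theorem 3 applies to $\tilde D$ along every sequence of values of $(S_1,S_4)$ with $m\le\kappa$. Choosing the worst such value for each $n$ shows that the convergence is uniform over them. The other values have probability at most $C_1/\kappa$, and all transcripts are bounded. Let $n\to\infty$ and then $\kappa\to\infty$. Since the sequence $D$ was arbitrary, we obtain our main result.

\begin{TT}
Fix $L$, $T$ and $h$. Let $H$ be unitary with $|H_{ij}|\le h/\sqrt n$, let $V$ be the decorrelator (\ref{1.1}), and let $V_\ast$ be a Haar matrix. Then
\[
\lim_{n\to\infty}\ \sup_D\ d\big(\cT(D,V),\cT(D,V_\ast)\big)=0,
\]
where the supremum is over all decoders with $T$ rounds that satisfy (\ref{2.1}).
\end{TT}

The DFT, the discrete cosine transform and the Walsh--Hadamard transform all qualify. By uniformity, the decoder may also be random, provided it is independent of the decorrelator.

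To see why interleavers are needed, suppose that a random unitary matrix takes at most $e^{Cn}$ values. Then so does its answer to the query $(1,\dots,1)^T$. The Haar answer is uniform on the sphere $\|y\|=1$, where a cap of radius $\varepsilon\le1$ has measure at most $\varepsilon^{n-1}$. With $\varepsilon=e^{-C-1}$, a union bound shows that the Haar answer is farther than $\varepsilon$ from all those values with probability tending to one. This gives the first corollary.

\begin{CC}
A random unitary matrix with $e^{O(n)}$ possible values satisfies neither Theorem 3(b) nor the conclusion of Theorem 4. This applies to every cascade of a bounded number of scramblers and deterministic transforms.
\end{CC}

Several independent Haar matrices can be replaced one at a time, by regarding the others as parts of the decoder. Hence Theorem 4 extends to rotationally invariant matrices.

\begin{CC}
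Let $A=V^{(1)}\Sigma V^{(2)}$ or $A=V^{(1)\dagger}\Sigma V^{(1)}$, where $V^{(1)},V^{(2)}$ are Haar matrices, $\Sigma$ has bounded operator norm, and the three are independent. Let a decoder satisfying (\ref{2.1}), with $L,T$ fixed, use $A$ and $A^\dagger$ in (\ref{3.1}). Replacing the Haar factors by independent copies of (\ref{1.1}) changes its transcript by $o(1)$ in the distance $d$, uniformly in the decoder.
\end{CC}

Outside an event of vanishing probability, this includes i.i.d.\ Gaussian matrices with entries of variance $1/n$. State evolution theorems for Lipschitz algorithms on such matrices therefore carry over to matrices with $O(n\log n)$ multiplication.

Theorem 4 also reaches limits of iterations that converge at a rate independent of $n$. Let $\mathcal K_1,\mathcal K_2$ be nonempty closed convex subsets of $\{\|x\|\le1\}$, with nearest point maps $\pi_1,\pi_2$. The iteration $x\mapsto\pi_1(V^\dagger\pi_2(Vx))$, started in $\mathcal K_1$, is a decoder with $L=1$. It is the projected gradient method for $\frac12{\rm dist}^2(Vx,\mathcal K_2)$, which is convex and has a $1$-Lipschitz gradient. For such a function, the excess value after $l$ steps is at most $\|x_0-x_{\rm opt}\|^2/(2l)$ [19, Theorem 3.1]. Thus ${\rm dist}(V\mathcal K_1,\mathcal K_2)$ is within $2/\sqrt l$ of a Lipschitz function of the transcript, for every $V$. Let $n\to\infty$ and then $l\to\infty$.

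\begin{CC}
With $V$ as in Theorem 4, the random variables ${\rm dist}(V\mathcal K_1,\mathcal K_2)$ and ${\rm dist}(V_\ast\mathcal K_1,\mathcal K_2)$ can be coupled with expected absolute difference $o(1)$, uniformly over deterministic nonempty closed convex subsets $\mathcal K_1,\mathcal K_2$ of the unit ball.
\end{CC}

\section{Turbo Codes with a Fast Decorrelator}

Consider the turbo code of [2], with its interleaver replaced by (\ref{1.1}). The received signals are
\[
Y_1=G_1X+\eta_1,\qquad Y_2=F_2VX+\eta_2,\qquad G_1=\left[\begin{array}{c}I\\F_1\end{array}\right].
\]
The data $X\in\C^n$ and the noises are independent of $V$, and we condition on them. Starting from an estimate $\hat X_1$ computed from $Y_1$, the receiver iterates
\begin{equation}\label{5.1}
r_l=\hat X_l+V^\dagger B_l(Y_2-F_2V\hat X_l),\qquad \hat X_{l+1}=\psi_l(r_l).
\end{equation}
Here $B_l$ is a linear decoder for the second code, normalized by $\tr(B_lF_2)=n$. The decoder $\psi_l$ may depend on $Y_1$, and may exploit a constellation or an outer code. Neither depends on $V$. Define $v_1=\|\hat X_1-X\|^2$ and
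\begin{equation}\label{5.2}
\begin{split}
s_l&=\frac{v_l}{n}\,\tr\big[(I-B_lF_2)^\dagger(I-B_lF_2)\big]+\|B_l\eta_2\|^2,\\
v_{l+1}&=\E\|\psi_l(X+\sqrt{s_l}\,Z)-X\|^2 .
\end{split}
\end{equation}
The decoded noises follow (\ref{3.1}), with $x^1=\hat X_1-X$ and the alternating maps
\[
y\mapsto(I-B_lF_2)y+B_l\eta_2,\qquad y\mapsto\psi_l(X+y)-X .
\]
The first map satisfies (\ref{3.3}) by the trace normalization. Theorems 2 and 4, together with Gaussian concentration, give the following.

\begin{CC}
Assume that $\|X\|$, $\|\hat X_1\|$, $\|\psi_l(0)\|$, $\|B_l\eta_2\|$, the operator norms of $B_lF_2$ and the Lipschitz constants of $\psi_l$ are bounded in $n$. Assume also that $\tr(B_lF_2)=n$ and $\E\langle\sqrt{s_l}Z,\psi_l(X+\sqrt{s_l}Z)\rangle\to0$. Then, for each fixed $l$,
\[
d(r_l-X,\sqrt{s_l}\,Z)\to0,\qquad \|\hat X_l-X\|^2-v_l\to0 .
\]
That is, the noise entering $\psi_l$ is asymptotically white Gaussian, and the decoded noise mean power follows (\ref{5.2}).
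\end{CC}

As an example, take the rate $1/2$ code of [2], in which $F_1=F_2$ is block diagonal with blocks $(1,-1)/\sqrt2$. Let the noise be white Gaussian with power $1$, and let $\hat X_1$ be the least squares estimate from $Y_1$. Take $B_l=2F_2^\dagger$ and $\psi_l(r)=r+B_l'(Y_1-G_1r)$. Here $B'_l$ is the multiple of $(G_1^\dagger G_1+I/s_l)^{-1}G_1^\dagger$ with $\tr(B_l'G_1)=n$, and $s_l,v_l$ now denote the limits as $n\to\infty$. Half of the eigenvalues of $G_1^\dagger G_1$ equal $1$ and half equal $2$, so (\ref{5.2}) becomes
\[
v_1=\frac34,\qquad s_l=v_l+2,\qquad v_{l+1}=\frac{3s_l+2}{4s_l+3}.
\]
Thus $s_l$ decreases to $1+\sqrt3$. The combined estimate $(G_1^\dagger G_1+I/s_l)^{-1}(G_1^\dagger Y_1+r_l/s_l)$ has noise mean power
\[
\frac12\Big(\frac{s_l}{s_l+1}+\frac{s_l}{2s_l+1}\Big),
\]
which decreases to $1/\sqrt3$.

This should be compared with the limit $1/3$ stated in [2, Theorem 3]. The iterates there are linear unbiased estimates. Let $G$ be the overall $N\times n$ generator matrix, whose rows have Euclidean length one. By the Gauss--Markov theorem, any such estimate has expected noise mean power at least
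\[
\frac1n\,\tr\big[(G^\dagger G)^{-1}\big]\ge\frac{n}{\tr(G^\dagger G)}=\frac nN .
\]
The rates $n/N$ in that theorem exceed $1/3$. So the independence assumed there cannot hold at all iterations for any interleaver. Corollary 4 is a valid form of that assumption, for extrinsic decoders and the decorrelator (\ref{1.1}).

\section{Conclusion}

We have shown that three fast transforms, with random interleavers and scramblers, act asymptotically as a Haar matrix for all Lipschitz decoders with bounded power and a fixed number of iterations. For uniformly square integrable messages, one transform suffices exactly when the fourth powers of its entries sum to $o(n)$. The ingredients have separate roles. The interleavers reduce a general decoder to an entrywise one, the middle transform makes the noise Gaussian, and the outer transforms keep the power from gathering on a few coordinates.

The proofs give no rate of convergence. They do not cover a number of iterations that grows with $n$ at a specified rate, or decoders with unbounded Lipschitz constants, such as hard decision decoders of long codes. We also do not know whether two transforms are enough in Theorem 4.

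\section*{References}

\noindent[1] C. Berrou, A. Glavieux, and P. Thitimajshima, ``Near Shannon limit error-correcting coding and decoding: turbo-codes,'' {\em Proc. ICC'93}, 1993.

\noindent[2] X.-G. Xia, ``Understanding turbo codes: a signal processing study,'' arXiv:2308.13148, 2023 (written in 1997).

\noindent[3] T. Richardson and R. Urbanke, {\em Modern Coding Theory}, Cambridge University Press, 2008.

\noindent[4] J. Ma and L. Ping, ``Orthogonal AMP,'' {\em IEEE Access}, vol. 5, 2017.

\noindent[5] S. Rangan, P. Schniter, and A. K. Fletcher, ``Vector approximate message passing,'' {\em IEEE Trans. on Information Theory}, vol. 65, 2019.

\noindent[6] K. Takeuchi, ``Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements,'' {\em IEEE Trans. on Information Theory}, vol. 66, 2020.

\noindent[7] A. K. Fletcher, P. Pandit, S. Rangan, S. Sarkar, and P. Schniter, ``Plug-in estimation in high-dimensional linear inverse problems: a rigorous analysis,'' {\em Proc. NeurIPS}, 2018.

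\noindent[8] G. W. Anderson and B. Farrell, ``Asymptotically liberating sequences of random unitary matrices,'' {\em Adv. Math.}, vol. 255, 2014.

\noindent[9] R. Dudeja, Y. M. Lu, and S. Sen, ``Universality of approximate message passing with semirandom matrices,'' {\em Ann. Probab.}, vol. 51, 2023.

\noindent[10] R. Dudeja, S. Sen, and Y. M. Lu, ``Spectral universality in regularized linear regression with nearly deterministic sensing matrices,'' {\em IEEE Trans. on Information Theory}, vol. 70, 2024.

\noindent[11] T. Wang, X. Zhong, and Z. Fan, ``Universality of approximate message passing algorithms and tensor networks,'' {\em Ann. Appl. Probab.}, vol. 34, 2024; arXiv:2206.13037.

\noindent[12] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, ``Universality of first-order methods on random and deterministic matrices,'' arXiv:2604.11729, 2026.

\noindent[13] M. Lovig, T. Wang, and Z. Fan, ``On universality of non-separable approximate message passing algorithms,'' arXiv:2506.23010, 2025.

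\noindent[14] V. Jain, N. S. Pillai, A. Sah, M. Sawhney, and A. Smith, ``Fast and memory-optimal dimension reduction using Kac's walk,'' {\em Ann. Appl. Probab.}, vol. 32, 2022.

\noindent[15] E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' {\em Comm. Math. Phys.}, vol. 325, 2014.

\noindent[16] O. Cooley, J. Lee, and J. B. Ravelomanana, ``Warning propagation on random graphs,'' preprint, 2021.

\noindent[17] J. A. Mingo and R. Speicher, ``Sharp bounds for sums associated to graphs of matrices,'' {\em J. Funct. Anal.}, vol. 262, 2012.

\noindent[18] N. Ailon and B. Chazelle, ``The fast Johnson--Lindenstrauss transform and approximate nearest neighbors,'' {\em SIAM J. Comput.}, vol. 39, 2009.

\noindent[19] A. Beck and M. Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' {\em SIAM J. Imaging Sci.}, vol. 2, 2009.

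\end{document}
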